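# BEYOND THE INFLUENCE FUNCTION: MAXIMUM BIAS & EXACT BREAKDOWN POINT OF THE MINIMUM t-DIVERGENCE FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The minimum t-divergence functional is known to have a bounded influence function in regular discrete one-parameter models. We go from this infinitesimal statement to a positive fraction of arbitrary contamination. We determine the exact bias at small contamination levels in continuous models, and the exact breakdown point in translation-invariant models. For Gaussian location we find the maximum bias up to absolute constants, in every dimension and at every scale, until it reaches constant size. In high dimension there is a transition at zero entropy that the influence function does not detect: below it the breakdown point tends to 1/2, and above it the breakdown point tends to 0.

## 1 THE t-DIVERGENCE UNDER CONTAMINATION

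An influence function describes a vanishing amount of contamination at one fixed point, whereas real outliers have positive mass and any shape. Paul, Chakraborty & Das (2024, Theorem 1) support the robustness of their minimum t-functional by computing its influence function for a scalar parameter and counting measure. We know of no bias bound or breakdown point for this functional.

For other minimum distance methods, Donoho & Liu (1988) bound the bias in the metric being minimized. He & Simpson (1993) show that the minimum total variation functional has optimal bias up to a dimension-free factor, and Lindsay (1994) shows that influence functions can misjudge robustness. Huber (1984) computes the breakdown point of location M-estimators with bounded loss, whose criterion is linear in the data distribution. The closest work on nonlinear criteria is that of Roy et al. (2023). They prove lower bounds on the breakdown point for S-divergences, at the model and under conditions on the contaminating densities. Roy et al. (2026) study generalized alpha-beta divergences. Neither family contains the t-divergence. Our breakdown formula is an equality, allows every contamination, and also holds off the model.

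Let $\Omega$ be a Polish space, and let $\mu$ be either counting measure (with $\Omega$ countable) or a nonatomic $\sigma$-finite measure. Integrals are with respect to $\mu$ unless marked otherwise. Put
$$\phi(z)=z\tan^{-1}z,\qquad \rho=\phi',\qquad K(u,a)=\phi(u)+\phi(a)-\phi(u-a).$$
The model $\{F_\theta:\theta\in\Theta\}$ has densities $f_\theta$, and $\Theta\subseteq\mathbb R^k$ is open. For a probability measure $G'$ with Lebesgue decomposition $g'\mu+G'_s$, set
$$D(G',F_\theta)=\int\phi(g'-f_\theta)+\frac\pi2G'_s(\Omega),\qquad T(G')=\arg\min_\theta D(G',F_\theta).$$
For $G'\ll\mu$ this is the t-divergence. The second term is the usual extension to measures (Goffman & Serrin, 1964) and does not affect $T$.

Fix $G$ with density $g$. For $0<\epsilon<1$ and any probability measure $H$, let $G_{\epsilon,H}=(1-\epsilon)G+\epsilon H$. Its absolutely continuous part has density $(1-\epsilon)g+u$, where
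$$u\in\mathcal U_\epsilon=\Big\{u\ge0:\int u\le\epsilon\Big\}.$$
If $\mu$ is nonatomic, every $u\in\mathcal U_\epsilon$ occurs. When $T(G)=\{\theta_0\}$, the maximum bias is
$$B(\epsilon)=\sup_H\ \sup_{\theta\in T(G_{\epsilon,H})}|\theta-\theta_0|.$$
We call $T$ *stable at $\epsilon$* if some compact $\Gamma\subset\Theta$ satisfies $\emptyset\ne T(G_{\epsilon,H})\subseteq\Gamma$ for all $H$. The breakdown point $\epsilon^*$ is the infimum of the levels at which $T$ is not stable.

We use the following properties, proved in Appendix A.

1. $|\rho|<\pi/2$ and $\rho'(z)=2/(1+z^2)^2$. Also, $\frac\pi4\min(|z|,z^2)\le\phi(z)\le z^2$ and $0\le\frac\pi2|z|-\phi(z)\le\frac\pi2\min(|z|,1)$.
2. $|K(u,a)|\le\pi\min(|u|,|a|,|ua|)$. For $u,w,a\ge0$ we have $0\le K(u+w,a)-K(u,a)\le\pi\min(w,a)$, and the first inequality is strict if $wa>0$.
3. For $v,w\ge0$ on a Euclidean space, if the superlevel sets of $v$ and $w$ are nested, then translating $w$ cannot increase $\int K(v,w)\,dx$.
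4. Let $\mu$ be nonatomic. Let $\psi(x,z)\in\mathbb R^j$ be measurable in $x$ and continuous in $z\ge0$, with $\sup_z|\psi(\cdot,z)|$ integrable. Then $\{\int\psi(x,u(x)):u\in\mathcal U_\epsilon\}$ is convex. For $j=1$ its supremum is
$$\min_{\lambda\ge0}\Big\{\lambda\epsilon+\int\sup_{z\ge0}[\psi(x,z)-\lambda z]\Big\}.$$

## 2 APPLICATIONS

**Application to Small Contamination** Write $r=g-f_{\theta_0}$, and let $\dot f,\ddot f$ be the gradient and Hessian of $f_\theta$ at $\theta_0$. Define
$$J=\int[\rho'(r)\dot f\dot f^\top-\rho(r)\ddot f],\qquad \xi=\int\rho'(r)g\dot f,\qquad \bar\rho(t)=\sup_{z>0}\frac{\rho(t+z)-\rho(t)}z .$$
Assumptions A1–A3 of Appendix B ask for a well-separated minimum, a smooth model and a positive definite $J$.

**Theorem 1.** *Under A1–A3 there are $\epsilon_0>0$ and a closed ball $N$ about $\theta_0$ such that $T(G_{\epsilon,H})$ is a single point of $N$ for all $H$ and $\epsilon\le\epsilon_0$. Uniformly in $H$,*
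$$T(G_{\epsilon,H})-\theta_0=J^{-1}\Big(\int[\rho(r+u)-\rho(r)]\dot f-\epsilon\xi\Big)+o(\epsilon).\tag{1}$$

1. *For counting measure, (1) equals $\epsilon\int IF\,dH+o(\epsilon)$ uniformly in $H$, where $IF(y)=J^{-1}(\rho'(r(y))\dot f(y)-\xi)$. Hence $B(\epsilon)/\epsilon\to\sup_y|IF(y)|$.*
2. *For nonatomic $\mu$,*
$$\lim_{\epsilon\downarrow0}\frac{B(\epsilon)}\epsilon=\max\Big\{|J^{-1}\xi|,\ \operatorname{ess\,sup}\big|J^{-1}(\bar\rho(r)\dot f-\xi)\big|\Big\}.$$
3. *For nonatomic $\mu$ and $\epsilon\le\epsilon_0$, the closure of $\{T(G_{\epsilon,H})\}_H$ consists exactly of the $\theta\in N$ with*
$$\inf_{v\in\mathbb R^k}\int\sup_{z\ge0}\Big[\rho\big((1-\epsilon)g+z-f_\theta\big)\,v^\top\dot f_\theta-z\Big]\ge-\epsilon .$$

Part 1 extends Theorem 1 of Paul et al. (2024) to vector parameters and makes it uniform. It also corrects the printed formula. That formula lacks a factor 2 in $\xi$, and the first term of its $J$ has the score times its derivative where the squared score is needed.

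Continuous models behave differently. A point mass has influence $-J^{-1}\xi$ wherever it is placed, and the worst case is governed by $\bar\rho$. This weight equals $\rho'$ on $[0,\infty)$ and is strictly larger on $(-\infty,0)$.

**Application to Finite Contamination** The next bound needs no regularity. For a function $w$ and a density $f$, put
$$\|w\|_{(\epsilon)}=\sup\Big\{\int|w|v:\ 0\le v\le1,\ \int v\le\epsilon\Big\},\qquad \kappa(f)=\int\min(f,1).$$

**Theorem 2.** *Let $F$ be a member of the model, with density $f$, and let $TV(G',F)\le\epsilon$. Every $\theta\in T(G')$ satisfies*
$$D(F_\theta,F)\le2\pi\min\{\epsilon,\|f_\theta-f\|_{(\epsilon)}\},\qquad TV(F_\theta,F)\le3\epsilon+\kappa(f).$$

Here $G'$ may be a contaminated distribution or an estimate of one. For counting measure, the first bound gives $\|f_\theta-f\|_2^2\le8\epsilon\|f_\theta-f\|_\infty$.

From now on, $\mu$ is a positive multiple of Lebesgue measure on $\mathbb R^d$. We call a model *translation-invariant* if it satisfies the following conditions.

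- B1. $\theta=(x_0,\zeta)$ ranges over $\mathbb R^d\times\Xi$, with $f_{(x_0,\zeta)}=f_{(0,\zeta)}(\cdot-x_0)$, and $\theta\mapsto f_\theta$ is continuous in $L^1$.
- B2. For each integrable $v\ge0$, $\int\min(v,f_\theta)\to0$ as $\theta$ leaves the compact subsets of $\Theta$.

All location, location–scale and location–scatter families qualify. Define
$$A(v,\theta)=\int[\phi(v)-\phi(v-f_\theta)],\qquad W(\epsilon)=\sup_{\theta}\sup_{u\in\mathcal U_\epsilon}A(u,\theta),\qquad M(\epsilon)=\sup_\theta A((1-\epsilon)g,\theta).$$
Property 4 reduces the supremum over $u$ to scalar optimizations.

**Theorem 3.** *In a translation-invariant model the following hold.*

1. *For every $G\ll\mu$, $\ \epsilon^*=\inf\{\epsilon:W(\epsilon)\ge M(\epsilon)\}\le1/2$.*
2. *In the location family of any density $f$, at $g=f$, $\epsilon^*$ is the unique root of*
$$\min_{\lambda\ge0}\Big\{\lambda\epsilon+\int\sup_{z\ge0}[K(z,f)-\lambda z]\Big\}=\int K((1-\epsilon)f,f).\tag{2}$$
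3. *If $G$ is in the model, then $\epsilon^*\ge(1-\kappa(g))/3$. If the model is a location family, this improves to $(1-\kappa(g))/2$.*

Replacing $\mu$ by $c\mu$ and letting $c\downarrow0$ sends $\kappa$ to 0. At the model, this leaves the slope in Theorem 1 unchanged. The normalization of $\mu$ therefore acts as a tuning constant that first-order analysis cannot see.

**Application to Gaussian Location** Let $F_\theta=\mathcal N(\theta,\Sigma)$ with $\Sigma$ known, let $G=F=F_0$ have density $f$, and measure bias in the Mahalanobis norm. Let $S$ be the superlevel set of $f$ with $\mu(S)=\epsilon$, and put
$$m=\frac{F(S)}\epsilon,\qquad \beta(\epsilon)=\frac{\epsilon}{\int f\min(1,f/m)}.$$

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $d$, $\Sigma$ and $\epsilon$,*
$$B(\epsilon)\ge c\,\beta(\epsilon),\qquad B(\epsilon)\le C\beta(\epsilon)\ \text{ if }\beta(\epsilon)\le c,\qquad B(\epsilon)=\infty\ \text{ if }\beta(\epsilon)>32.$$
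*Moreover, let $h=-\int f\log f$ be the entropy. If $\epsilon\ge e^h$, then $\epsilon\le\beta(\epsilon)\le8\epsilon/3$.*

In the window $c<\beta\le32$ we give no upper bound on $B$, but (2) locates the breakdown point exactly.

Theorem 1 gives the slope $B'(0)=2^{1+d/2}e^{-1/2}$ for every $\Sigma$. Now take Lebesgue measure and $\Sigma=\sigma^2I$ with $2\pi e\sigma^2<1$. By Theorem 4, $B(\epsilon)\asymp\epsilon$ with absolute constants, from the exponentially small level $(2\pi e\sigma^2)^{d/2}$ up to a constant level. This is the best order possible for a translation equivariant functional (Huber, 1964). On this range the influence function overstates the bias by a factor of order $2^{d/2}$. For larger $\sigma$ it errs in the opposite direction, as we show next.

**Application to High Dimensions** For a distribution $F$ with density $f$, write $q=F(f>1)$.

**Theorem 5.** *The following limits hold at the model.*

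1. *Along any sequence of location families with $\sup_tF(t\le\log f\le t+1)\to0$,*
$$\epsilon^*=\frac q{1+q}+o(1).$$
2. *In the Gaussian family with unknown mean and covariance, $\epsilon^*\to1/3$ if $d\to\infty$ and the true entropy satisfies $h/\sqrt d\to-\infty$.*

By the central limit theorem, part 1 covers all affine images of a product density $f_1^{\otimes d}$ for which $\log f_1(X_1)$ has finite positive variance. For Gaussians, $q=\Phi(-h\sqrt{2/d})+o(1)$. Thus, for $\mathcal N(\theta,\sigma^2I)$ and Lebesgue measure,
$$\epsilon^*\longrightarrow\begin{cases}1/2,&\sigma^2<1/(2\pi e),\\ 1/3,&\sigma^2=1/(2\pi e),\\ 0,&\sigma^2>1/(2\pi e).\end{cases}$$
In particular, the breakdown point vanishes at the standard normal, although the influence function is bounded in every dimension. Part 2 shows that the constant $1/3$ in Theorem 3 is sharp.

Our argument also allows an exact comparison with S-divergences. In a location family, they maximize $\int (g')^\alpha f_\theta^\nu$, where $\alpha,\nu$ are the exponents $A,B$ of Roy et al. (2023). For Gaussian location, $0<\alpha<1$ and $\nu>0$, their breakdown point $\epsilon_S^*$ satisfies
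$$\frac{\epsilon_S^*}{1-\epsilon_S^*}=\left[\frac{(\nu/(1-\alpha))^{1-\alpha}}{\alpha+\nu}\right]^{d/(2\alpha)}.\tag{3}$$
By the weighted AM–GM inequality, this is exponentially small at every scale unless $\alpha+\nu=1$. The exceptions are power divergences, whose influence function is the unbounded one of maximum likelihood (Lindsay, 1994). Dimension-free bounds for the other members therefore require a restriction on the contamination. A suitably normalized t-functional has both bounded influence and a breakdown point near $1/2$, with no such restriction.

## REFERENCES

R. J. Aumann and M. Perles. A variational problem arising in economics. *Journal of Mathematical Analysis and Applications*, 11:488–503, 1965.

D. L. Donoho and R. C. Liu. The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, 16:552–586, 1988.

C. Goffman and J. Serrin. Sublinear functions of measures and variational integrals. *Duke Mathematical Journal*, 31:159–178, 1964.

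X. He and D. G. Simpson. Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Annals of Statistics*, 21:314–337, 1993.

P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35:73–101, 1964.

P. J. Huber. Finite sample breakdown of M- and P-estimators. *Annals of Statistics*, 12:119–126, 1984.

B. G. Lindsay. Efficiency versus robustness: the case for minimum Hellinger distance and related methods. *Annals of Statistics*, 22:1081–1114, 1994.

D. Paul, S. Chakraborty, and S. Das. t-Divergence: a new divergence measure with application to robust statistics & clustering. *ICLR Tiny Papers*, 2024.

S. Roy, A. Sarkar, A. Ghosh, and A. Basu. Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466, 2023.

S. Roy, S. Basu, A. Ghosh, and A. Basu. Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343, 2026.

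## A PROOF OF PROPERTIES

**Proof of Property 1.** Differentiation gives $\rho'$, and $\rho(\pm\infty)=\pm\pi/2$. For $z>0$, use $\frac\pi4\min(z,1)\le\tan^{-1}z\le z$ and $\frac\pi2z-\phi(z)=z\tan^{-1}(1/z)$.

**Proof of Property 2.** We have $K(u,a)=\int_0^u\int_0^a\rho'(s-t)\,dt\,ds$. All claims follow from $0<\rho'\le2$ and $\int_{\mathbb R}\rho'(z)\,dz=\pi$.

**Proof of Property 3.** As in the Hardy–Littlewood rearrangement inequality, write
$$\int K(v,w)\,dx=\int_0^\infty\!\!\int_0^\infty\rho'(s-t)\,\big|\{v>s\}\cap\{w>t\}\big|\,ds\,dt .$$
The volume of an intersection is at most the smaller of the two volumes, with equality for nested sets.

**Proof of Property 4.** This is the allocation argument of Aumann & Perles (1965). Lyapunov's theorem states that a finite nonatomic measure with values in a Euclidean space has convex range. Given integrable $u_1,u_2\ge0$ and $t\in[0,1]$, it provides a set $E$ carrying the fraction $t$ of the integrals of $u_i$ and $\psi(\cdot,u_i)$, for $i=1,2$. The function $u_11_E+u_21_{E^c}$ proves the convexity claim.

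For $j=1$, it also shows that the supremum $V(\epsilon)$ is concave in $\epsilon$. Since $V$ is nondecreasing, it has a supergradient $\lambda\ge0$ at $\epsilon$. Every integrable $u\ge0$ then satisfies
$$\int[\psi(x,u)-\lambda u]\le V(\epsilon)-\lambda\epsilon .$$
Enumerate the nonnegative rationals starting from 0, and take sets $\Omega_n\uparrow\Omega$ of finite measure. On $\Omega_n$, let $u_n(x)$ maximize $\psi(x,z)-\lambda z$ over the first $n$ rationals, and set $u_n=0$ elsewhere. Monotone convergence gives $\lambda\epsilon+\int\sup_z[\psi-\lambda z]\le V(\epsilon)$. The reverse inequality is immediate for every $\lambda\ge0$. □

## B PROOF OF THEOREM 1

The assumptions are as follows.

- A1. For every $t>0$, $\inf_{|\theta-\theta_0|\ge t}D(G,F_\theta)>D(G,F_{\theta_0})$.
- A2. On a neighborhood of $\theta_0$, $f_\theta(x)$ is $C^2$ in $\theta$, with $|\dot f_\theta|\le E_1\in L^1\cap L^\infty$ and $|\ddot f_\theta|\le E_2\in L^1$.
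- A3. $J$ is positive definite.

Put $g'=(1-\epsilon)g+u$, so that $\|g'-g\|_1\le2\epsilon$, and let $L(\theta,g')=\int\phi(g'-f_\theta)$. By Property 1, $|L(\theta,g')-L(\theta,g)|\le\pi\epsilon$ for all $\theta$. By A2, near $\theta_0$,
$$\Psi(\theta,g'):=-\nabla L=\int\rho(g'-f_\theta)\dot f_\theta,\qquad \nabla^2L=\int[\rho'(g'-f_\theta)\dot f_\theta\dot f_\theta^\top-\rho(g'-f_\theta)\ddot f_\theta].$$
Dominated convergence along a.e. convergent subsequences shows that the Hessian is jointly continuous in $\theta$ and $g'\in L^1$. Choose $N$ and $\epsilon_0$ so that $J/2\preceq\nabla^2L\preceq2J$ on $N$ whenever $\epsilon\le\epsilon_0$.

By A1, after decreasing $\epsilon_0$, the infimum of $L(\cdot,g')$ outside the interior of $N$ exceeds $L(\theta_0,g')$. So there is a unique minimizer $T$, and it is the zero of $\Psi$ in $N$. A1 also gives $T\to\theta_0$ uniformly in $H$. Integrating the Hessian along the segment from $\theta_0$ to $T$ yields
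$$T-\theta_0=(J^{-1}+o(1))\,\Psi(\theta_0,g').$$
Since $\Psi(\theta_0,g)=0$, we have $\Psi(\theta_0,g')=\int[\rho(r+u-\epsilon g)-\rho(r)]\dot f=O(\epsilon)$. As $\rho'$ is bounded and Lipschitz, this differs from the expression in large parentheses in (1) by at most a constant times
$$\epsilon\int g\min(1,u+\epsilon g)\le\epsilon\Big(2\sqrt\epsilon+\int_{g>\epsilon^{-1/2}}g\Big)=o(\epsilon).$$
This proves (1).

**Proof of part (1):** Here $u(y)=\epsilon H(\{y\})$, so $\sum u^2\le\epsilon^2$. Substitute $\rho(r+u)-\rho(r)=\rho'(r)u+O(u^2)$ in (1).

**Proof of part (2):** Write $\rho(r+u)-\rho(r)=t\,\bar\rho(r)u$ with $0\le t(x)\le1$. After division by $\epsilon$, the main term of (1) averages $J^{-1}(\bar\rho(r)\dot f-\xi)$ against the subprobability density $tu/\epsilon$. The remaining weight falls on $-J^{-1}\xi$. This gives the upper bound.

A point mass has $u=0$ and attains $|J^{-1}\xi|$. For rational $z>0$, put $w_z=z^{-1}[\rho(r+z)-\rho(r)]\dot f$, and let $w$ lie in its essential range. For $\delta>0$ and small $\epsilon$, the set $\{|w_z-w|<\delta\}$ contains a set $E$ of measure $\epsilon/z$. Taking $u=z1_E$, and letting first $\epsilon\downarrow0$ and then $\delta\downarrow0$, gives
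$$\liminf_{\epsilon\downarrow0} B(\epsilon)/\epsilon\ge|J^{-1}(w-\xi)|.$$
Take the supremum over $w$ and $z$. This gives the lower bound, because at each $x$ the vector $\bar\rho(r)\dot f$ lies in the closure of the countable set $\{w_z(x)\}_z$.

**Proof of part (3):** Fix $\theta\in N$. By the Hessian bounds, $|\Psi(\theta,g')|$ is comparable to $|\theta-T|$, uniformly in $u$. So $\theta$ is a limit of attainable values if and only if 0 lies in the closure of $\{\Psi(\theta,g'):u\in\mathcal U_\epsilon\}$. This set is convex by Property 4, so the condition says that its support function is nonnegative. By Property 4 again, this means
$$\lambda\epsilon+\int\sup_{z\ge0}\big[\rho((1-\epsilon)g+z-f_\theta)v^\top\dot f_\theta-\lambda z\big]\ge0\quad\text{for all }v\in\mathbb R^k,\ \lambda\ge0.$$
The integral is nonincreasing in $\lambda$, so it suffices to take $\lambda>0$. Divide by $\lambda$. □

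## C PROOF OF THEOREM 2

Put $r=g'-f$ and $\delta=f_\theta-f$. Then $\int|r|\le2\epsilon$ and $\int r_-\le\epsilon$. Optimality gives $\int\phi(r-\delta)\le\int\phi(r)$, that is,
$$D(F_\theta,F)=\int\phi(\delta)\le\int K(r,\delta).$$
By Property 2, the last integrand is at most $\pi|r|$, and also at most $\pi|\delta|\min(1,|r|)$. The function $\frac12\min(1,|r|)$ is admissible in the definition of $\|\delta\|_{(\epsilon)}$. This proves the first bound.

Let $E=\{f>1\}$. By Property 1 and optimality,
$$\int_E|g'-f_\theta|\le\frac2\pi\int\phi(r)+\mu(E)\le2\epsilon+\mu(E).$$
Therefore
$$TV(F_\theta,F)=\int(f-f_\theta)_+\le F(E^c)+\int r_-+\int_E|g'-f_\theta|\le3\epsilon+\kappa(f).\qquad\square$$

## D PROOF OF THEOREM 3

We first check B2 for location–scatter families, which include the other two cases. Along a subsequence, one of three things happens: the scatter matrix is unbounded, its least eigenvalue tends to 0, or it is bounded while the location diverges. In the first and third cases, $F_\theta$ gives vanishing mass to each fixed ball. In the second, $F_\theta$ concentrates on slabs of vanishing width, on which the integral of $v$ tends to 0. Each case gives B2.

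Minimizing $D(G',F_\theta)$ is the same as maximizing $A(g',\theta)=\int K(g',f_\theta)-\int\phi(f_\theta)$, which is continuous in $\theta$. For integrable $v,w\ge0$, Property 2 gives
$$0\le A(v+w,\theta)-A(v,\theta)\le\pi\int\min(w,f_\theta).\tag{4}$$
The first inequality is strict when the right side is positive.

**Proof of part (1):** As in Huber (1984), we compare a distant cluster of outliers with the clean data. Suppose $W(\epsilon)<M(\epsilon)$. By (4) and B2, there is a compact set outside which, for all $u\in\mathcal U_\epsilon$,
$$A((1-\epsilon)g+u,\theta)\le W(\epsilon)+\pi\int\min(g,f_\theta)\le\tfrac12\big(W(\epsilon)+M(\epsilon)\big).$$
By (4), the supremum over all $\theta$ is at least $M(\epsilon)$. So $T$ is stable at $\epsilon$.

Conversely, let $T$ be stable at $\epsilon$, with compact set $\Gamma$. Let $\theta_1$ maximize $A((1-\epsilon)g,\cdot)$ on $\Gamma$. Fix $u\in\mathcal U_\epsilon$ and $\theta$, and translate both by $x_n\to\infty$ to obtain $u_n$ and $\theta^{(n)}$. Then
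$$\begin{aligned}A(u,\theta)&\le A((1-\epsilon)g+u_n,\theta^{(n)})\le\max_{\eta\in\Gamma}A((1-\epsilon)g+u_n,\eta)\\&\le A((1-\epsilon)g,\theta_1)+\pi\sup_{\eta\in\Gamma}\int\min(u_n,f_\eta).\end{aligned}$$
The last term tends to 0 by B2 applied to $u$, because the translates of $\Gamma$ by $-x_n$ leave every compact set. Thus stability at $\epsilon$ implies
$$W(\epsilon)\le A((1-\epsilon)g,\theta_1)\le M(\epsilon).\tag{5}$$
Also, $W(\epsilon)\ge A(\epsilon f_{\theta_1},\theta_1)>A(0,\theta_1)$, so (4) and (5) force $\int\min(g,f_{\theta_1})>0$. For every $\epsilon'<\epsilon$, the strict form of (4) now gives
$$W(\epsilon')\le A((1-\epsilon)g,\theta_1)<A((1-\epsilon')g,\theta_1)\le M(\epsilon').$$
This proves the formula. The choice $u=g/2$ shows that $W(1/2)\ge M(1/2)$.

By (4), it suffices in this argument to use $u$ of mass exactly $\epsilon$. So $\epsilon^*$ is unchanged if only $H\ll\mu$ is allowed.

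**Proof of part (2):** The quantity $\int\phi(f_\theta)$ does not depend on $\theta$. By Property 4, the left side of (2) is
$$V(\epsilon):=\sup_{u\in\mathcal U_\epsilon}\int K(u,f)=W(\epsilon)+\int\phi(f).$$
By Property 3, the right side is $M(\epsilon)+\int\phi(f)$. The function $V$ is concave and nondecreasing, with $0\le V(\epsilon)\le\pi\epsilon$, so it is continuous. The right side is continuous, strictly decreasing and positive at 0. The claim follows from part (1).

**Proof of part (3):** Write $\kappa=\kappa(g)$. By Property 1, $W(\epsilon)\le\frac\pi2\epsilon$ and
$$M(\epsilon)\ge\int[\phi((1-\epsilon)g)-\phi(\epsilon g)]\ge\tfrac\pi2(1-2\epsilon-\kappa).$$
In a location family we also have $W(\epsilon)\le\pi\epsilon-\frac\pi2(1-\kappa)$. Apply part (1). □

The following criterion is used in the next two appendices.

**Lemma 1.** *In the location family of $f$, let $g=f$. Suppose $\mu(S)=\epsilon$, $f\ge\ell>0$ on $S$, $F(S)\le\epsilon/2$ and $\int_{S^c}f^2<\epsilon\ell/8$. Then $T$ is not stable at $\epsilon$.*

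*Proof.* The function $u=(f+\frac12)1_S$ lies in $\mathcal U_\epsilon$, and $\ell\le\frac12$. Since $\rho'\ge\frac12$ on $[0,1]$, for $a\ge\ell$ we have
$$K(a+\tfrac12,a)-K(a,a)=\int_0^{1/2}\!\!\int_0^a\rho'(s+t)\,dt\,ds\ge\ell/4.$$
Also, $K(a,a)=2\phi(a)\le2a^2$. Hence $V(\epsilon)-\int K(f,f)\ge\epsilon\ell/4-2\int_{S^c}f^2>0$. So $W(\epsilon)>M(\epsilon)$, and (5) fails. □

**Proof of equation (3).** For $A(v,\theta)=\int v^\alpha f_\theta^\nu$, inequality (4) and its strict form hold with right side $\int w^\alpha f_\theta^\nu$. This is a convolution of functions in conjugate $L^p$ spaces, so it is continuous and vanishes at infinity. The proof of part (1) therefore applies. Hölder's inequality gives
$$W(\epsilon)=\epsilon^\alpha\Big(\int f^{\nu/(1-\alpha)}\Big)^{1-\alpha},\qquad M(\epsilon)=(1-\epsilon)^\alpha\int f^{\alpha+\nu}.$$
These values are attained by $u\propto f^{\nu/(1-\alpha)}$ and by $\theta=0$, respectively. Equate them and use $\int f^t=f(0)^{t-1}t^{-d/2}$. □

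## E PROOF OF THEOREM 4

In this appendix, $c$ and $C$ denote positive absolute constants that may change from line to line. A linear change of variables makes $\Sigma=I$ and changes only the normalization of $\mu$. Write $x=(y,x')\in\mathbb R\times\mathbb R^{d-1}$, $d\mu=dy\,d\mu'(x')$, and
$$f(x)=a(x')\gamma(y),\qquad\gamma(y)=e^{-y^2/2}.$$
For $d=1$, $\mu'$ is a point mass. Let $S=\{|x|<R\}$, let $\ell\le m$ be the value of $f$ on its boundary, and put
$$p=F(S)=m\epsilon,\qquad Z=\{|x'|<R\}=\{a>\ell\},\qquad Q(t)=\int f\min(1,tf).$$
Thus $\beta=\epsilon/Q(1/m)\ge\epsilon$. Minimizers always exist, because $\theta\mapsto\int K(g',f_\theta)$ is positive, continuous and vanishes at infinity.

**Lemma 2.** *We have (i) $Q(1/m)\ge3p/4$, and hence $\beta m\le4/3$; (ii) $\beta\int_{S^c}f^2\le4\ell\epsilon$; (iii) $\beta F(Z)\le C\epsilon$.*

*Proof.* For (i), integrate $f\min(1,f/m)\ge f-m/4$ over $S$.

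Put $s=R^2/d$ and $w=(|x|/R)^d$. The image of $\mu$ under $w$ is $\epsilon\,dw$ on $(0,\infty)$. Since $w^{2/d}-1\ge(2/d)\log w$, we have $f\le\ell w^{-s}$.

Suppose $s\le3/4$. Then $m\le\ell\int_0^1w^{-s}dw\le4\ell$. As $\int_{S^c}f^2\le mQ(1/m)$, (ii) follows. On $Z$ we have $f/m\ge\gamma(y)/4$. So $Q(1/m)\ge F(Z)/(4\sqrt2)$, which is (iii).

Suppose $s>3/4$. Then $\int_{S^c}f^2\le\epsilon\ell^2\int_1^\infty w^{-3/2}dw=2\epsilon\ell^2$, and (ii) follows from $\beta\ell\le4/3$. The ball $S$ contains $\{|y|<\sqrt s,\ |x'|\le R\sqrt{1-1/d}\}$. For $d\ge2$, shrinking a centered ball in $\mathbb R^{d-1}$ by a factor $t\le1$ retains at least the fraction $t^{d-1}$ of its Gaussian mass. Since $(1-1/d)^{(d-1)/2}\ge e^{-1/2}$, we get $p\ge cF(Z)$. This also holds for $d=1$. Now (iii) follows from (i). □

**The entropy bound.** The set $\{f\ge e^{-h}\}=\{|x|^2\le d\}$ has measure at most $e^h$. Its probability is at least $1/2$, since the median of $\chi^2_d$ is less than $d$. So $\epsilon\ge e^h$ gives $p\ge1/2$, and Lemma 2(i) gives $\beta\le8\epsilon/3$.

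**The upper bound.** Let $\theta$ be a minimizer. By rotation, assume $\theta=be_1$ with $b>0$, and put $b'=\min(b,1)$. On $-2\le y\le-1$ we have $f_\theta\le e^{-b}f$, so $|f_\theta-f|\ge cb'a$ there. By Property 1,
$$D(F_\theta,F)\ge cb'\int a\min(1,b'a)\,d\mu'\ge cb'Q(b').$$
Every translate of $f$ has $\|\cdot\|_{(\epsilon)}=p$. Moreover,
$$|y|f\le f\cosh y=\tfrac{\sqrt e}2(f_{e_1}+f_{-e_1}).$$
Integrating the derivative of $f_{te_1}$ over $0\le t\le b$ gives $\|f_\theta-f\|_{(\epsilon)}\le\sqrt e\,bp$. The triangle inequality also bounds this norm by $2p$, so it is at most $2b'p$. Theorem 2 now yields
$$b'Q(b')\le C\min(\epsilon,b'p).$$
If $b'\ge1/m$, then $Q(b')\ge Q(1/m)$, and the first term gives $b'\le C\beta$. If $b'<1/m$, then $Q(b')\ge b'mQ(1/m)$, and the second term gives $b'\le C\beta$. For $\beta<1/C$ it follows that $b=b'\le C\beta$.

**Breakdown.** If $\beta>32$, Lemma 2 gives $m\le1/2$ and $\int_{S^c}f^2<\epsilon\ell/8$. By Lemma 1, $B(\epsilon)=\infty$.

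**The lower bound.** It remains to prove $B(\epsilon)\ge c_1\min(\beta,1)$ for an absolute $c_1>0$.

Suppose that $g'(y,\cdot)$ is radial and nonincreasing for each $y$. By Property 3, applied for each $y$, if $(\eta,\eta')$ is a minimizer then so is $(\eta,0)$. The derivative of the criterion in $\eta$ vanishes at that point. Pairing $y=\eta+t$ with $y=\eta-t$, we obtain $\Lambda(\eta)=0$, where
$$\Lambda(\eta)=\int\!\!\int_0^\infty\Delta(t,x')\,t\,a\gamma(t)\,dt\,d\mu',$$
$$\Delta(t,x')=\rho\big(g'(\eta+t,x')-a\gamma(t)\big)-\rho\big(g'(\eta-t,x')-a\gamma(t)\big).$$

For $b>0$, put $\gamma_b(y)=\gamma(\operatorname{dist}(y,[0,2b]))$. Then $\gamma_b\ge\gamma$ and $\int(\gamma_b-\gamma)\,dy=2b$. Since $\gamma_b$ is symmetric and unimodal about $b$,
$$\gamma_b(\eta+t)\ge\gamma_b(\eta-t)\qquad(\eta\le b,\ t>0).\tag{6}$$
If $\eta<b$, the inequality is strict for large $t$.

First take $g'=(1-\epsilon)a\gamma_b$ with $b=\sqrt{\pi/2}\,\epsilon/(1-\epsilon)$, a variant of the symmetric contamination of Huber (1964). This is an $\epsilon$-contamination of $f$, and $\Lambda(\eta)>0$ for $\eta<b$. Hence $B(\epsilon)\ge\epsilon$.

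Now let $b=c_1\min(\beta,1)$, with $c_1\le1/4$ to be chosen. We may assume $b>\epsilon$. Then $Q(1/m)<c_1$, so $p<1/2$ by Lemma 2(i), and Markov's inequality gives $R^2\le2d$. Define $U=\{x+e_1:x\in S,\ y>0\}\subset Z$ and
$$g'=(1-\epsilon)\,a\,(\gamma_b1_Z+\gamma1_{Z^c})+\tau1_U .$$
By Lemma 2(iii), replacing $\gamma$ by $\gamma_b$ on $Z$ adds mass at most $bF(Z)\le\epsilon/2$ when $c_1$ is small. Since $\mu(U)=\epsilon/2$, some $\tau\in[1,2]$ makes $g'$ a probability density. It is an $\epsilon$-contamination of $f$, and it is radial and nonincreasing in $x'$. We show that $\Lambda(\eta)>0$ whenever $|\eta|\le b$.

*Outside $Z$.* Since $\rho$ is 2-Lipschitz and $\gamma$ is even and 1-Lipschitz, $|\Delta|\le4ab$. By Lemma 2(ii), the contribution to $\Lambda$ is at least
$$-4b\int_{a\le\ell}a^2\,d\mu'\ge-4b\int_{S^c}f^2\ge-16c_1\ell\epsilon .$$

*Inside $Z$.* Here $\Delta\ge0$, by (6) and because $U\subset\{y>1\}$. Let
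$$S_0=\{x\in S:\ 0<y<3,\ f(x)\le4m\}.$$
Under the uniform law on $S$, the mean of $y^2$ is $R^2/(d+2)\le2$, and the mean of $f$ is $m$. Markov's inequality and symmetry give $\mu(S_0)\ge\frac\epsilon2(1-\frac29-\frac14)\ge\epsilon/4$.

Suppose $(\eta+t,x')\in S_0+e_1$. Then $\frac12\le t\le\frac92$ and $\ell\le a\le4e^{9/2}m$. By Lemma 2(i), $ab\le1$ when $c_1$ is small. The second argument of $\rho$ in $\Delta$ is
$$z=(1-\epsilon)a\gamma(t-\eta)-a\gamma(t),\qquad |z|\le a(\epsilon+b)\le2 .$$
The first argument is at least $z+1$, so $\Delta\ge\rho'(3)$. Also, $ta\gamma(t)\ge c\ell$. The contribution of $Z$ is therefore at least $c_2\ell\epsilon$, where $c_2>0$ is absolute and does not depend on $c_1$.

Choose $c_1<c_2/16$. Then $\Lambda>0$ on $[-b,b]$, so every minimizer has $|\eta|>b$. □

## F PROOF OF THEOREM 5

The hypothesis of part (1) gives $F(\delta t\le f\le t/\delta)\to0$ uniformly in $t>0$, for each $\delta\in(0,1)$. Consequently, if $\psi(a)/a$ is bounded on $(0,\infty)$, tends to 0 at 0 and tends to $L$ at infinity, and $\psi(0)=0$, then
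$$\int\psi(f)=Lq+o(1).\tag{7}$$

**Proof of part (1):** By passing to subsequences, we may assume $q\to q_0$.

Suppose $q_0>0$. For fixed $t\in(0,1]$, both $K(ta,a)$ and $K(ta,a)1_{\{a>1\}}$ satisfy (7) with $L=\pi t$. So the right side of (2) tends to $\pi(1-\epsilon)q_0$. For $\epsilon<q_0$, take $u=tf1_{\{f>1\}}$ with $t<\epsilon/q_0$. This eventually lies in $\mathcal U_\epsilon$ and gives $\liminf V(\epsilon)\ge\pi tq_0$. Since $V(\epsilon)\le\pi\epsilon$, we get $V(\epsilon)\to\pi\epsilon$. The two limits cross at $q_0/(1+q_0)<q_0$, so the root of (2) converges to this value.

Suppose $q_0=0$, and fix $\epsilon>0$. Choose $S$ and $\ell\ge0$ with $\mu(S)=\epsilon$, $f\ge\ell$ on $S$ and $f\le\ell$ off $S$. For each $\delta\in(0,1)$ we have $F(S)\le F(f>\delta)+\delta\epsilon$, so $F(S)\to0$. In particular, $\ell>0$ eventually. Moreover,
$$\int_{S^c}f^2\le\ell\,[\delta+F(\delta\ell\le f\le\ell)],$$
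so this integral is $o(\ell)$. Lemma 1 gives $\epsilon^*\le\epsilon$ eventually.

**Proof of part (2):** For a Gaussian density with entropy $h$, the variable $\log f(X)$ is distributed as $-h-(\chi^2_d-d)/2$. So (7) applies to every sequence of Gaussian densities with $d\to\infty$. For the true density, $f(X)\to\infty$ in probability, and hence $\kappa(f)\to0$. Theorem 3 gives $\liminf\epsilon^*\ge1/3$.

Fix $\epsilon\in(1/3,1/2)$. By scaling, choose a Gaussian $\tilde F$ whose density satisfies $\tilde F(\tilde f>1)=\epsilon$, and take $u=\tilde f1_{\{\tilde f>1\}}$. By (7),
$$W(\epsilon)\ge\int_{\tilde f>1}\phi(\tilde f)-\int_{\tilde f\le1}\phi(\tilde f)\longrightarrow\frac\pi2\epsilon .$$

To bound $M(\epsilon)$, take any sequence of parameters $\theta$, and pass to a subsequence along which $F_\theta(f_\theta>1)\to q_1$. If $q_1=1$, then Property 2 and (7) give
$$A((1-\epsilon)f,\theta)\le\pi(1-\epsilon)-\int\phi(f_\theta)\longrightarrow\frac\pi2(1-2\epsilon).$$
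If $q_1<1$, the entropy of $f_\theta$ is at least $-O(\sqrt d)$. The set $E=\{f>e^{-h/2}\}$ has $F(E)\to1$ and $\mu(E)\le e^{h/2}$. Therefore
$$F_\theta(E)\le F_\theta(f_\theta>e^{-h/4})+e^{h/4}\to0,$$
and so $A((1-\epsilon)f,\theta)\le\pi\int\min(f,f_\theta)\to0$.

Together, the two cases give $\limsup M(\epsilon)\le\frac\pi2(1-2\epsilon)<\frac\pi2\epsilon$. By Theorem 3, $\epsilon^*\le\epsilon$ eventually. □
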